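\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Groups}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\rua}{r_{\mathrm{UA}}}
\newcommand{\gap}{\mathrm{gap}}

\title{A Short Proof of Multigroup Fairness for\\ Uncertainty Aware Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many rankings are computed from probabilistic predictions of merit.
The \emph{uncertainty aware} (UA) ranking function does so by sampling a label for each individual from the prediction, and sorting.
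\citet{devic2024} proved that UA rankings inherit multigroup fairness from their predictor: with $n$ individuals and $L$ labels, a multiaccuracy or multicalibration error of $\alpha$ leads to a ranking error of at most $Ln\alpha$, for every group and position.
We give a self-contained proof of this theorem in two paragraphs.
The idea is to ask who holds a given position, and then change the source of the labels one individual at a time.
The same proof improves the bound to $L\alpha$, and an example shows that this cannot be lowered by any constant factor.
\end{abstract}

\section{Introduction}

Employers, search engines, and online platforms rank candidates whose merit they can only predict.
Multiaccuracy and multicalibration \citep{hebert2018,kim2019} ensure that such predictions are nearly unbiased on each of many overlapping groups.
However, a candidate is affected by the position they receive, and a small bias in predictions can turn into a large bias in positions.

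\citet{devic2024} showed that this effect is controlled for the uncertainty aware (UA) rankings of \citet{singh2021}.
Their main result (Theorem~16 in the arXiv version) compares the UA ranking derived from a predictor with the one derived from the ground truth, for $n$ individuals drawn i.i.d.\ from a population.
If the predictor has $L$ labels and is multiaccurate or multicalibrated with error $\alpha$, then the two rankings treat each group alike at each position, up to an error of $Ln\alpha$.

Their proof follows one \emph{individual} and asks which position this individual obtains.
The error then has two sources, which are analyzed separately: the individual's own label, and the labels of the competitors.
For the competitors, the proof uses an explicit formula for rank probabilities under ties, a reduction to averaged prediction matrices, and a perturbation lemma for the formula, which in turn rests on a coupling bound in total variation distance.

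\subsection{Our Contributions}

We instead follow one \emph{position}, and ask whether its holder belongs to the group.
In this question, all $n$ individuals play the same role, so a single estimate covers them all.
Fix one individual's label, and everything about the others.
Then the answer is ``yes,'' ``no,'' or ``exactly if this individual is in the group.''
The corresponding sets of individuals are the whole population, the empty set, and the group, and the predictor is nearly unbiased on all three.

In Section~\ref{sec:main}, we turn this observation into a proof of both parts of the theorem, under the original hypotheses and with $L\alpha$ in place of $Ln\alpha$.
The proof needs none of the tools listed above, and invokes no earlier result.
In Section~\ref{sec:tight}, which is not needed for the proof, we show that the new bound is tight.

\subsection{Related Work}

\paragraph{Fairness and Uncertainty in Rankings.}
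The closest work is that of \citet{devic2024}, from whom we take the model and the theorem; theirs is the only earlier proof that we know of.
Ranking by sampling merits and sorting them was proposed as a fair policy by \citet{singh2021}.
\citet{dwork2019} had earlier connected multicalibration with fairness for deterministic rankings.

\paragraph{Indistinguishability and Hybrid Arguments.}
Replacing independent inputs one at a time is a classical technique, known as Lindeberg's method in probability \citep{lindeberg1922} and as the hybrid argument in cryptography \citep{goldwasser1984}.
\citet{dwork2021} interpret multiaccuracy and multicalibration as indistinguishability of predicted labels from true ones, and relate tests on many samples to tests on one sample.
Our proof is in this spirit.
What we add is the choice of the test, and the observation that its restrictions to one sample are exactly of the kind that the hypotheses control.

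\section{Notation and Preliminaries}

We follow the model of \citet{devic2024}.
Individuals come from a domain $\X$ with distribution $\D$, and $\bm{x} = (x_1, \ldots, x_n) \sim \D^n$ denotes $n$ independent draws.
Labels lie in $[L] = \{1, \ldots, L\}$, and larger labels are better.
All sets and functions are assumed measurable.

\subsection{Predictors}

A \emph{predictor} $f$ assigns to each $x \in \X$ a distribution $f(x)$ on $[L]$, under which label $\ell$ has probability $f(x)_\ell$.
The \emph{ground truth} is a predictor $f^*$.
We abbreviate $f(\bm{x}) = (f(x_1), \ldots, f(x_n))$.

\subsection{Uncertainty Aware Rankings}

\begin{definition}[UA Ranking \citep{singh2021,devic2024}]
\label{def:ua}
Let $P = (\bm{p}_1, \ldots, \bm{p}_n)$ be a list of distributions on $[L]$.
Independently draw labels $\lambda_i \sim \bm{p}_i$ and a uniformly random order $\pi$ of $[n]$.
Sort the indices by decreasing label, breaking ties according to $\pi$.
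Then $\rua(P)_{i,k}$ is the probability that index $i$ ends up in position $k$.
\end{definition}

The order $\pi$ merely implements uniform tie breaking: given the labels, each index is uniformly distributed over the block of positions taken up by its label.

\section{Multigroup Fairness Guarantees}

We first state the fairness conditions and prove the theorem, and then show that its bound is tight.

\subsection{From Unbiased Predictions to Unbiased Rankings}
\label{sec:main}

\begin{definition}[Multiaccuracy/Multicalibration \citep{hebert2018,kim2019}]
A predictor $f$ is \emph{$\alpha$-unbiased on} a set $T \subseteq \X$ if
\begin{equation}
\label{eq:unbiased}
\left| \E_{x \sim \D}\left[ \1_{x \in T} \cdot \left( f^*(x)_\ell - f(x)_\ell \right) \right] \right| \leq \alpha
\qquad \text{for all } \ell \in [L].
\end{equation}
Let $\Groups$ be a collection of subsets of $\X$, and let $1/\delta$ be a positive integer.
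\begin{enumerate}
\item $f$ is \emph{$(\Groups, \alpha)$-multiaccurate} if it is $\alpha$-unbiased on every $S \in \Groups$.
\item $f$ is \emph{$(\Groups, \alpha, \delta)$-multicalibrated} if, for every $S \in \Groups$ and $\bm{j} \in \{0, \ldots, 1/\delta - 1\}^L$, it is $\alpha$-unbiased on
\[
S_{\bm{j}} = \left\{ x \in S \mid f(x)_\ell \in [j_\ell \delta, (j_\ell + 1)\delta) \text{ for all } \ell \right\}.
\]
\end{enumerate}
\end{definition}

The ranking error for a set $T \subseteq \X$ at position $k$ is
\[
\gap_k(T) = \E_{\bm{x} \sim \D^n,\ i \sim \mathrm{Unif}([n])}
\left[ \1_{x_i \in T} \cdot \left( \rua(f^*(\bm{x}))_{i,k} - \rua(f(\bm{x}))_{i,k} \right) \right].
\]
The theorem of \citet{devic2024} consists of the two numbered statements below, with the weaker bound $Ln\alpha$.

\begin{theorem}
\label{thm:main}
Let $n \geq 1$, $k \in [n]$, and $\alpha \geq 0$.
If $f$ is $\alpha$-unbiased on both $T$ and $\X$, then $|\gap_k(T)| \leq L\alpha$.
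In particular, for any collection $\Groups$ with $\X \in \Groups$:
\begin{enumerate}
\item If $f$ is $(\Groups, \alpha)$-multiaccurate, then $|\gap_k(S)| \leq L\alpha$ for all $S \in \Groups$.
\item If $f$ is $(\Groups, \alpha, \delta)$-multicalibrated and $(\{\X\}, \alpha)$-multiaccurate, then $|\gap_k(S_{\bm{j}})| \leq L\alpha$ for all $S \in \Groups$ and $\bm{j} \in \{0, \ldots, 1/\delta - 1\}^L$.
\end{enumerate}
\end{theorem}

\begin{proof}
The numbered statements are the cases $T = S$ and $T = S_{\bm{j}}$ of the first claim, so fix a set $T$ as in that claim.
For $t = 0, \ldots, n$, let \emph{experiment $t$} draw $\bm{x} \sim \D^n$ and rank as in Definition~\ref{def:ua}, with $\lambda_i \sim f^*(x_i)$ for $i \leq t$ and $\lambda_i \sim f(x_i)$ for $i > t$.
Let $W$ be the index in position $k$, and let $h_t = \PROB_t[x_W \in T]$, where $\PROB_t$ denotes probability in experiment $t$.
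Summing over the values of $W$ gives $h_0 = \sum_i \E_{\bm{x}}[\1_{x_i \in T} \cdot \rua(f(\bm{x}))_{i,k}]$, and likewise for $h_n$ with $f^*$.
Hence
\begin{equation}
\label{eq:gap}
\gap_k(T) = \frac{h_n - h_0}{n},
\end{equation}
and it suffices to show that $|h_t - h_{t-1}| \leq L\alpha$ for each $t \in [n]$.

Let $Z$ consist of $\pi$ and all pairs $(x_i, \lambda_i)$ with $i \neq t$.
It has the same distribution in experiments $t$ and $t-1$, and in both it is independent of $(x_t, \lambda_t)$.
Sorting looks only at the labels and $\pi$, so fixing $Z = z$ and $\lambda_t = \ell$ determines $W$.
The event $x_W \in T$ then becomes the event $x_t \in T_{z,\ell}$, where
\[
T_{z,\ell} =
\begin{cases}
T & \text{if } W = t, \\
\X & \text{if } W \neq t \text{ and } x_W \in T, \\
\emptyset & \text{if } W \neq t \text{ and } x_W \notin T.
\end{cases}
\]
Since $x_t \sim \D$, and $\lambda_t$ is drawn from $f^*(x_t)$ in experiment $t$ and from $f(x_t)$ in experiment $t-1$,
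\[
\PROB_t[x_W \in T \mid Z = z] - \PROB_{t-1}[x_W \in T \mid Z = z]
= \sum_{\ell=1}^{L} \E_{x \sim \D}\left[ \1_{x \in T_{z,\ell}} \cdot \left( f^*(x)_\ell - f(x)_\ell \right) \right].
\]
By \eqref{eq:unbiased}, each of the $L$ terms has absolute value at most $\alpha$.
Averaging over $z$ gives $|h_t - h_{t-1}| \leq L\alpha$.
\end{proof}

Equation~\eqref{eq:gap} shows where the factor of $n$ is saved.
As in the original proof, each of the $n$ individuals contributes an error of at most $L\alpha$.
Here, however, these errors accrue to the probability that \emph{some} member of $T$ holds position $k$, which is $n$ times the probability measured in the theorem.
The equation also shows that $|\gap_k(T)| \leq 1/n$ for every predictor.
Thus, the bound $Ln\alpha$ is informative for $\alpha < 1/(Ln^2)$, whereas $L\alpha$ is informative for $\alpha < 1/(Ln)$.

\subsection{Tightness of the Guarantee}
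\label{sec:tight}

Three types of individuals suffice to show that $L\alpha$ is the right bound.

\begin{proposition}
Let $L$ be even and $0 < \alpha \leq 2/(3L)$.
There is an instance with a set $S$ and a $(\{S, \X\}, \alpha)$-multiaccurate predictor $f$ such that, for all $n$,
\[
\gap_1(S) \geq \frac{(1 - L\alpha) - (1 - L\alpha)^n}{n}.
\]
Consequently, Theorem~\ref{thm:main} fails if $L\alpha$ is replaced by $\gamma L\alpha$ for any constant $\gamma < 1$.
\end{proposition}

\begin{proof}
Let $\X = \{a, b, c\}$, with probabilities $1 - 3L\alpha/2$, $L\alpha/2$, and $L\alpha$, respectively, and let $S = \{a, b\}$.
Write $\bm{u}^-$ and $\bm{u}^+$ for the uniform distributions on the lowest and highest $L/2$ labels.
Type $a$ always has label $L/2$, under both $f$ and $f^*$.
For the other types, set
\[
f^*(b) = f(c) = \bm{u}^+, \qquad f(b) = f^*(c) = \bm{u}^-.
\]
The vector $\E[\1_{x \in T} \cdot (f^*(x) - f(x))]$ equals $\frac{L\alpha}{2}(\bm{u}^+ - \bm{u}^-)$ for $T = S$, and the negative of this for $T = \X$.
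Its entries are $\pm\alpha$, so $f$ is $(\{S, \X\}, \alpha)$-multiaccurate.

We apply \eqref{eq:gap} with $T = S$ and $k = 1$.
Under $f$, type $c$ always has a higher label than the other types.
A member of $S$ is therefore ranked first exactly when no individual of type $c$ is drawn, so $h_0 = (1 - L\alpha)^n$.
Under $f^*$, type $c$ never has a higher label than the other types.
If the first individual in $\pi$ belongs to $S$, then this individual is ranked ahead of everyone of type $c$, and the top position goes to a member of $S$.
Hence $h_n \geq 1 - L\alpha$, which proves the inequality.

As $\alpha \to 0$, the lower bound divided by $L\alpha$ tends to $1 - 1/n$, which exceeds $\gamma$ for large $n$.
\end{proof}

\section{Conclusions and Future Work}

The multigroup fairness of UA rankings follows from one hybrid argument applied to the holder of a position, and this argument gives the optimal constant.

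\citet{devic2024} ask for a more general condition under which a ranking function inherits fairness from its predictor.
The proof above provides one, since it uses only that $W$ is determined by the sampled labels and by independent randomness.
Theorem~\ref{thm:main} thus remains true if sorting is replaced by any randomized rule that sees only the sampled labels.
The proof does rely on the independence of different individuals' labels, and it leaves open their question about correlated labels.

\end{document}
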